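# Efficient Generalized Speedy Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Speedy Q-learning (GSQL-$w$) estimates the Q-function from $N$ samples per state-action pair with error $\tilde O(\beta^2/(w\sqrt N))$, where $\beta$ is the effective horizon and $w$ is a relaxation parameter. Recent model-free methods attain the minimax rate up to logarithmic factors. We give a variant of GSQL-$w$ that matches the model-based estimate itself. It reads each sample once and stores logarithmically many Q-tables. For every MDP and every $N$, its output is within $\tilde O(\beta^2/(wN))$ of the exact solution of the empirical MDP built from the same samples. It is equally close to an oracle estimate whose error is the first-order statistical error of the instance. No action gap or unique optimal policy is assumed. The leading term of the GSQL-$w$ bound thereby improves by a factor of order $\sqrt{\beta/w}$, and the algorithm is asymptotically efficient when the optimal policy is unique. We also show that no estimator approximates the oracle with a remainder of smaller order, apart from logarithms.

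**Index Terms:** Machine learning, stochastic optimal control, stochastic systems.

## I. Introduction

In Reinforcement Learning (RL), the Q-function of a Markov Decision Process (MDP) has to be estimated from sampled transitions. A model-based method stores the empirical transition probabilities and solves the resulting MDP. A model-free method such as Q-learning [1] keeps only a few tables indexed by states and actions. It is natural to ask how much accuracy this saving in memory costs.

Speedy Q-learning [2] accelerates Q-learning by combining two successive estimates. John, Kamanchi and Bhatnagar [3] added successive relaxation [4], [5] to it and obtained GSQL-$w$. With discount factor $\gamma$ and $\beta=1/(1-\gamma)$, their error bound has one term of order $\beta^2/(wN)$ and a dominant term of order $\beta^2/(w\sqrt N)$.

In this paper, we keep the first term, up to logarithms, and replace the second by the exact first-order error of the given MDP on the given samples. We call the algorithm Efficient GSQL (EGSQL-$w$).

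There are two main ideas. First, the speedy update is applied to batches whose sizes grow and then shrink. Every sample then enters the first-order error with weight exactly $1/N$, while each batch adds only a second-order error. Second, errors accumulated along a policy are charged to the regret of that policy in a randomly perturbed MDP. This takes the place of a gap assumption.

### A. Related work

We state rates for $w=1$ and unit rewards. The minimax error is of order $\beta^{3/2}/\sqrt N$ up to logarithms [6]. Model-based methods attain it at all sample sizes [7], [8], and Zurek and Chen [9] determine the sample complexity up to absolute constants. Model-free methods attain it, up to logarithms, for $N\gtrsim\beta^3$ [10], [11] and for $N\gtrsim\beta^2$ [12]. Chen, Lu and Zhang [13] recently removed this restriction, using $O(|S||A|\log(2\beta))$ memory.

Instance-dependent guarantees are also known. Variance-reduced Q-learning attains the local minimax risk up to logarithms under conditions on the optimal policies [14]. Averaged Q-learning is asymptotically efficient under a regularity condition on greedy policies [15]. The ROOT-SA scheme [16] has an instance-dependent leading term with an unspecified constant, and its general theorem needs $N\gtrsim\beta^4$. Its authors leave a leading constant of one as an open question. For smooth strongly convex optimization, one-pass methods with constant one are given in [17], [18].

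Several of our tools come from this literature. The batch update is a recursive average of the type used in [2], [16], [18]. Solving for a correction with a reshaped reward is a form of variance reduction [10], [11], [19]. Our inner routine uses truncated steps from [12], and dyadic snapshots with optimistic estimates from [13]. The routine in [13] starts from an upper solution of an MDP with nonnegative rewards. We need signed rewards, and so give a separate routine and proof. Total variance bounds go back to [6], and the absorbing-state argument in Lemma 2 is from [7].

### B. Our Contributions

- We give a one-pass, model-free algorithm whose output equals both the model-based estimate and an oracle estimate up to $\tilde O(\beta^2/(wN))$, for every MDP and every $N$.
- We deduce a PAC bound with leading term $\beta^{3/2}\sqrt{2\log(4|S||A|/\delta)/(wN)}$.
- We obtain the exact limit law of the error, also when optimal policies are not unique.
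- We prove that the order of the remainder relative to the oracle is optimal up to logarithms.

## II. Background

Let $(S,A,P,R,\gamma)$ be a finite MDP with $\gamma\in(0,1)$ and known rewards $0\le R\le R_{\max}$. Rewards in $[-R_{\max},R_{\max}]$ reduce to this case by adding a constant and doubling $R_{\max}$. Put $V_{\max}=\beta R_{\max}$ and $(\mathcal MQ)(i)=\max_aQ(i,a)$.

The symbol $\|\cdot\|$ denotes the max-norm. Inequalities, products, absolute values and the parts $g^\pm=\max(\pm g,0)$ are entrywise. A function on $S$ is also viewed as a function on $S\times A$ that ignores the action.

Fix $0<w\le w^*=\min_{i,a}(1-\gamma P(i|i,a))^{-1}$. As in [3], define

$$\gamma_1=1-w+\gamma w,\qquad \beta_1=\frac1{1-\gamma_1}=\frac\beta w,\qquad r=wR,$$

$$\mu(j|i,a)=\frac{\gamma wP(j|i,a)+(1-w)\mathbf 1\{j=i\}}{\gamma_1}.$$

Then $\mu$ is a transition kernel. (If $\gamma_1=0$, take any kernel.) For $f:S\to\mathbb R$, let

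$$Lf(i,a)=\gamma_1\sum_j\mu(j|i,a)f(j)-f(i),\qquad Gf=r+f+Lf .$$

The generalized Bellman operator is $H^wQ=G\mathcal MQ$. It is the ordinary Bellman operator of the *auxiliary MDP* $(S,A,\mu,r,\gamma_1)$. Let $Q^*$ be its fixed point. Then $V^*=\mathcal MQ^*$ is the optimal value function of the original MDP [4], [5], and $0\le V^*\le V_{\max}$.

As in [3], the learner receives a sample $j_n(i,a)\sim\mu(\cdot|i,a)$ for every pair in each round $n=1,\dots,N$. All samples are independent. For $w=1$ we have $\mu=P$, so this is the usual generative model and no self-loops are needed. Put

$$L_nf(i,a)=\gamma_1f(j_n(i,a))-f(i).$$

For a set $I$ of rounds, $L_I$ is the average of $L_n$ over $n\in I$, and $G_If=r+f+L_If$.

### A. Generalized Speedy Q-learning

Theorem 1 of [3] states that, with probability at least $1-\delta$, the output of GSQL-$w$ satisfies

$$\|Q_N^{\rm GSQL}-Q^*\|\le\frac{2\gamma_1\beta^2R_{\max}}{wN}+\frac{2\beta^2R_{\max}}{w}\sqrt{\frac{2\log(2|S||A|/\delta)}N}.\tag{1}$$

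### B. Two benchmarks

Let $\xi_n=(L_{[1,n]}-L)V^*$ be the average sampling noise at the true value function, with $\xi_0=0$. The *model-based estimate* $\widehat Q_N$ and the *oracle estimate* $Q_N^\circ$ are the unique solutions of

$$\widehat Q_N=G_{[1,N]}\mathcal M\widehat Q_N,\qquad Q_N^\circ=H^wQ_N^\circ+\xi_N .\tag{2}$$

The first solves the empirical MDP. The second solves the true auxiliary MDP with the reward $r+\xi_N$. The oracle cannot be computed from the data. It describes the first-order error without linearizing the maximum over actions, and so remains meaningful when actions are tied.

## III. Efficient Generalized Speedy Q-learning

### A. Algorithm

Given $N$ and $\delta\in(0,1)$, set

$$\ell=\log\frac{32|S||A|N}\delta,\quad d=\lceil\log_2(128\beta_1)\rceil,\quad T=2^d,\quad\kappa=2^{-9},\quad\tau=\frac\kappa{8d},$$

$$b=\lceil\ell/\tau^2\rceil,\qquad m=Tdb,\qquad M_0=32m+2^{24}\beta_1\ell\log_2^2(2N).$$

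When $N\ge2M_0$, let $q=\lfloor\log_2(N/M_0)\rfloor$, $K=2q$ and

$$n_0=0,\qquad n_k=\Big\lceil\frac N{1+2^{q-k}}\Big\rceil\quad(1\le k<K),\qquad n_K=N .$$

Batch $k$ consists of the rounds $I_k=(n_{k-1},n_k]$ and has size $m_k=n_k-n_{k-1}$. Let $I_k'$ be $I_k$ without its first $m$ rounds. Lemma 6 shows that $m_k\ge2m$. Finally, put $\epsilon_k=2V_{\max}2^{-k/2}$.

**Algorithm 1: EGSQL-$w$**

1. If $N<2M_0$, return $\widetilde Q_N=r$. Otherwise set $V_0=0$ and $Q_0=r$.
2. For $k=1,\dots,K$:
   - Using the first $m$ rounds of $I_k$, compute $V_k=V_{k-1}+\mathrm{Correct}(Q_{k-1}-V_{k-1},\,2\epsilon_{k-1})$.
   - With $\alpha_k=m_k/n_k$, set
   $$Q_k=Q_{k-1}+\alpha_k\big(G_{I_k}V_{k-1}-Q_{k-1}\big)+\big(G_{I_k'}V_k-G_{I_k'}V_{k-1}\big).\tag{3}$$
3. Return $\widetilde Q_N=Q_K$.

Update (3) has the form of the GSQL-$w$ update, with the corrected value $V_k$ in place of a greedy value. The routine Correct approximately solves the auxiliary MDP with a given reward $\rho$, at a given scale $B$. Let $p(t)$ denote the largest power of two dividing $t$.

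**Algorithm 2: Correct$(\rho,B)$**

1. Set $\Delta=4B/T$, $x_0=0$ and $U_0=\rho+(1-\gamma_1)B$.
2. For $t=1,\dots,T$:
   - Set $u_t=\min\{\Delta,(\mathcal MU_{t-1})^+\}$, $x_t=x_{t-1}+u_t$ and $W_t=x_t-x_{t-p(t)}$.
   - Let $I$ be the next $p(t)b$ rounds, and set
   $$U_t=U_{t-p(t)}+\frac1{|I|}\sum_{n\in I}\Big(L_nW_t+\frac{\tau\,(L_nW_t)^2}{p(t)\Delta}\Big)+\tau\Delta .$$
3. Return $x_T-B$.

Since $\sum_{t\le T}p(t)=T(d/2+1)\le Td$, a call uses at most $m$ rounds.

*Remark.* Define $C(0)=\emptyset$ and $C(t)=\{t\}\cup C(t-p(t))$. The binary expansion of $t$ shows that

$$|C(t)|\le d,\qquad C(t)\setminus\{t\}\subseteq C(t-1).\tag{4}$$

At step $t$, only the tables indexed by $C(t)\cup\{0\}$ need to be kept. All averages are running sums. Hence EGSQL-$w$ makes one pass over the samples, stores $O(|S||A|\log(2\beta_1))$ numbers and performs $O(N|S||A|)$ operations.

### B. Finite time PAC performance bound

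Define

$$\mathcal R_N=\frac{V_{\max}M_0}N=O\!\left(\frac{\beta^2R_{\max}}{wN}\,\ell\,\big(\log^3(2\beta_1)+\log^2(2N)\big)\right),$$

where the implied constant is absolute.

**Theorem 1.** *For every MDP, every $w\in(0,w^*]$ and every $N\ge1$, with probability at least $1-\delta/2$,*

$$\|\widetilde Q_N-Q_N^\circ\|\le6\mathcal R_N\qquad\text{and}\qquad\|\widetilde Q_N-\widehat Q_N\|\le7\mathcal R_N .$$

In particular, $\|\widetilde Q_N-Q^*\|\le\|Q_N^\circ-Q^*\|+6\mathcal R_N$. This is an instance-dependent bound with leading constant one. Its worst-case form is as follows.

**Corollary 1.** *With probability at least $1-\delta$,*

$$\|\widetilde Q_N-Q^*\|\le\frac{\beta^{3/2}R_{\max}}{\sqrt w}\sqrt{\frac{2\log(4|S||A|/\delta)}N}+7\mathcal R_N .$$

For a deterministic stationary policy $\pi$, let $\mu^\pi$ be the transition matrix on $S\times A$ induced by $\mu$ and $\pi$. Let $Z$ have independent centered Gaussian entries, where $Z(i,a)$ has the variance of $\gamma_1V^*(j_1(i,a))$.

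**Corollary 2.** *Fix the MDP and $w$, and take $\delta=1/N$. As $N\to\infty$,*

$$\sqrt N(\widetilde Q_N-Q^*)\Rightarrow\max_{\pi\ \mathrm{optimal}}(I-\gamma_1\mu^\pi)^{-1}Z,$$

*where the maximum is entrywise.*

For $w=1$ and a unique optimal policy, the limit is Gaussian and its covariance is the efficiency bound of [15]. The proofs are given in Section IV.

### C. Comparison to earlier bounds

1. *GSQL-$w$.* The dominant term of (1) is reduced by a factor of about $2\sqrt{\beta/w}$. The bound falls below $V_{\max}$ after $\tilde O(\beta/w)$ rounds, whereas (1) needs order $(\beta/w)^2$ rounds.
2. *Minimax model-free methods.* Applying [13] to the auxiliary MDP gives the worst-case rate of Corollary 1 up to logarithms. With the same order of memory, we remove the extra logarithms from the leading term. More importantly, Theorem 1 determines that term exactly on each instance. Any max-norm guarantee for the model-based estimate passes to EGSQL-$w$ at the additive cost $7\mathcal R_N$.
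3. *Instance-dependent methods.* In contrast to [14]–[16], Theorem 1 has leading constant one, needs no condition on optimal policies, and holds at every $N$. Its remainder is a fraction $\tilde O(\sqrt{\beta_1/N})$ of the worst-case leading term.

Like (1), our results concern the Q-function. Unlike [13], we give no separate guarantee for a policy. The constants in $M_0$ are large and have not been optimized.

## IV. Theoretical analysis

Fix a pair $(i,a)$ and a deterministic stationary policy $\pi$. Run the auxiliary MDP from $(s_0,a_0)=(i,a)$ with $a_t=\pi(s_t)$ for $t\ge1$. This defines a positive linear functional

$$J(g)=\mathbb E\sum_{t\ge0}\gamma_1^tg(s_t,a_t).$$

Let $\mathcal J_{i,a}$ be the finite set of these functionals, and let $\mathcal J_i=\bigcup_a\mathcal J_{i,a}$. In a formula involving $J$, the letter $i$ denotes the initial state of $J$. Summing a geometric series and telescoping give

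$$J(1)=\beta_1,\qquad J(Lf)=-f(i).\tag{5}$$

The optimal action value for a reward $g$ is $\max_{J\in\mathcal J_{i,a}}J(g)$. The optimal value $\mathcal V[g](i)=\max_{J\in\mathcal J_i}J(g)$ is the unique solution of $\mathcal M(g+L\mathcal V[g])=0$. The map $\mathcal V$ is monotone and convex, and $\mathcal V[g+c]=\mathcal V[g]+\beta_1c$ for constants $c$.

Write $r^\circ=r+\xi_N$, $V^\circ=\mathcal V[r^\circ]$, $\widehat V=\mathcal M\widehat Q_N$ and $\chi=\max_JJ(|\xi_N|)$. Then

$$\|V^\circ-V^*\|\le\|Q_N^\circ-Q^*\|\le\chi .\tag{6}$$

The *regret* of $J$ in the oracle MDP is $D(J)=V^\circ(i)-J(r^\circ)$. It is nonnegative and vanishes somewhere on each $\mathcal J_i$. By (5), for every $V$,

$$J(r^\circ+LV)=V^\circ(i)-V(i)-D(J).\tag{7}$$

We call $V$ **$\epsilon$-accurate** if

$$\|V-V^\circ\|\le\epsilon\quad\text{and}\quad J(|r^\circ+LV|)\le\epsilon+2D(J)\ \text{ for all }J.$$

Finally, let $\sigma_f^2(i,a)$ and $s_f(i,a)$ be the variance and the second moment of $\gamma_1f(j)-f(i)$ under $j\sim\mu(\cdot|i,a)$. Put

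$$\Lambda_n(f)=\sigma_f\sqrt{2\ell/n}+2\|f\|\ell/n,\qquad\vartheta_n=\sqrt{\beta_1\ell/n}.$$

The proof has the following steps.

1. **Lemma 1** bounds variances, and **Lemma 2** collects the concentration events. After that the argument is deterministic.
2. **Lemma 3** analyzes the routine Correct.
3. **Lemmas 4 and 5** show how accurate functions arise, and that their differences produce little noise.
4. **Lemma 6** describes the batches, and **Lemma 7** shows that $V_k$ is $\epsilon_k$-accurate.
5. We then compare the last iterate with the two benchmarks.

**Lemma 1.** *For every $f$, we have $\sigma_f^2\le s_f\le L(f^2)-2f\,Lf$. Moreover, for every $J$,*

$$J(\sigma_f^2)\le2\|f\|J(|Lf|),\qquad J(\Lambda_n(V^*))\le V_{\max}\big(\sqrt2\,\vartheta_n+2\vartheta_n^2\big).\tag{8}$$

*The last expression is at most $2V_{\max}\vartheta_n$ if $\vartheta_n\le1/4$.*

*Proof.* Expanding the square gives

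$$L(f^2)-2fLf-s_f=(\gamma_1-\gamma_1^2)\sum_j\mu(j|i,a)f(j)^2\ge0.$$

Since $J(L(f^2))=-f(i)^2\le0$, the first bound in (8) follows. Next, $LV^*\le-r\le0$ and $0\le V^*\le V_{\max}$. So (5) gives

$$J(\sigma_{V^*}^2)\le-V^*(i)^2+2V_{\max}V^*(i)\le V_{\max}^2.$$

The Cauchy–Schwarz inequality $J(\sigma_f)\le\sqrt{\beta_1J(\sigma_f^2)}$ completes the proof. ∎

We use the following standard inequality [20].

**Bernstein's inequality.** *Let $\bar X$ be the mean of $n$ independent copies of $X$, where $|X-\mathbb EX|\le c$. For $\ell>0$, with probability at least $1-2e^{-\ell}$,*

$$|\bar X-\mathbb EX|\le\sqrt{2\operatorname{Var}(X)\ell/n}+c\ell/n.$$

Thus, at any given pair, $|(L_I-L)f|\le\Lambda_{|I|}(f)$ with probability at least $1-2e^{-\ell}$, provided that $f$ is independent of the samples drawn at that pair in $I$.

Lemmas 2–7 assume $N\ge2M_0$.

**Lemma 2.** *With probability at least $1-\delta/2$, all of the following hold.*

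*(a) In every call of Correct and for every $t$,*

$$LW_t\le U_t-U_{t-p(t)}\le LW_t+\frac{4\tau s_{W_t}}{p(t)\Delta}+2\tau\Delta .$$

*(b) $|(L_I-L)f|\le\Lambda_{|I|}(f)$ whenever $I$ is nonempty and, for some $1\le k\le K$, $(f,I)$ is one of*

$$(V_{k-1}-V^*,I_k),\quad(V_k-V_{k-1},I_k'),\quad(V^*,[1,n_k]),\quad(V^*,(n_k,N]).$$

*(c) $|(L_{[1,N]}-L)f|\le\Lambda_N(f)+3V_{\max}/N$ for $f=\widehat V-V^*$.*

*Proof.* (a) Fix a pair and condition on the earlier rounds, which determine $W_t$. Since $0\le W_t\le p(t)\Delta$, the variables $X=L_nW_t$ satisfy $|X|\le p(t)\Delta$. Put $\lambda=\tau/(p(t)\Delta)$ and $Y=X+\lambda X^2$. Then $|\lambda X|\le1/2$ and $|Y|\le\frac32|X|$.

We have $e^{y-y^2}\le1+y$ for $|y|\le1/2$, and $e^y\le1+y+y^2$ for $|y|\le1$. Applying these to $y=-\lambda X$ and $y=\lambda Y$ respectively gives

$$\mathbb Ee^{-\lambda Y}\le e^{-\lambda\mathbb EX},\qquad\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EX+4\lambda^2\mathbb EX^2}.$$

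By Chernoff's bound, with probability at least $1-2e^{-\ell}$, the mean $\bar Y$ of $n=p(t)b$ copies satisfies

$$\mathbb EX-\frac\ell{\lambda n}\le\bar Y\le\mathbb EX+4\lambda\mathbb EX^2+\frac\ell{\lambda n}.$$

Since $\ell/(\lambda n)=\ell\Delta/(\tau b)\le\tau\Delta$, this gives (a).

(b) Each listed $f$ is determined before the rounds in $I$, so Bernstein's inequality applies.

(c) For a state $i$ and a real number $u$, let $\widehat V^{i,u}$ solve

$$V(i)=u,\qquad V(j)=\mathcal M(G_{[1,N]}V)(j)\quad(j\ne i).$$

These equations define a contraction. Its fixed point is $1$-Lipschitz in $u$, does not depend on the samples drawn at state $i$, and equals $\widehat V$ for $u=\widehat V(i)\in[0,V_{\max}]$.

Let $\eta=V_{\max}/N$. Apply Bernstein's inequality at each pair $(i,a)$ to $\widehat V^{i,u}-V^*$, for all $u\in\{0,\eta,\dots,N\eta\}$. One of these functions is within $\eta$ of $f$. Replacing it by $f$ changes the left side by at most $2\eta$. It changes $\Lambda_N$ by at most $\eta(\sqrt{2\ell/N}+2\ell/N)\le\eta$. This gives (c).

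For each pair, the total failure probability is at most $(2KT+8K+2N+2)e^{-\ell}$. Since $KT\le N$, this is at most $14Ne^{-\ell}$. A union bound over pairs finishes the proof. ∎

We work on this event from now on.

**Lemma 3.** *Suppose that a call $f=\mathrm{Correct}(\rho,B)$ has $\mathcal V[\rho]\ge-B$ and $\mathcal V[\rho+|\rho|/4]\le B$. Then*

$$\|f-\mathcal V[\rho]\|\le\frac B{32},\qquad\rho+Lf\le\frac B{32\beta_1}.$$

*Proof.* Put $y_t=U_0+Lx_t$. Then $y_T=\rho+Lf$ and $\beta_1\Delta\le B/32$. Since $x_t=\sum_{s\in C(t)}W_s$, Lemma 2(a) gives $y_t\le U_t$.

*Step 1: the true residuals.* We have $y_t=y_{t-1}+Lu_t$ with $0\le u_t\le\Delta$. If $u_t(i)=\Delta$, then $y_t(i,a)\le y_{t-1}(i,a)$ for all $a$. If $u_t(i)<\Delta$, then $y_{t-1}(i,a)\le U_{t-1}(i,a)\le u_t(i)$, and so $y_t(i,a)\le\Delta$. Consequently,

$$y_t\le\bar y:=y_0^++\Delta\ \text{ for all }t,\qquad y_T(i,\cdot)\le\Delta\ \text{ whenever }x_T(i)<T\Delta .\tag{9}$$

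*Step 2: the estimated residuals.* For $s\in C(t)$, (9) gives

$$(LW_s)^-=(y_{s-p(s)}-y_s)^+\le\bar y-y_s=\bar y-y_t+L(x_t-x_s).$$

Lemma 1 gives $s_{W_s}\le L(W_s^2)+2p(s)\Delta\,(LW_s)^-$. Define

$$\phi_t=4\tau\sum_{s\in C(t)}\Big(\frac{W_s^2}{p(s)\Delta}+2(x_t-x_s)\Big)\ge0,\qquad z_t=(1-\kappa)x_t+\phi_t .$$

Sum Lemma 2(a) over $s\in C(t)$, using $|C(t)|\le d$, $\bar y-y_t\ge0$ and $8\tau d=\kappa$. We obtain

$$U_t\le y_t+\kappa(\bar y-y_t)+L\phi_t+\kappa\Delta/4\le g+Lz_t,\qquad g:=y_0+\kappa|\rho|+2\kappa\Delta .$$

The second inequality uses $(1-\kappa)y_0+\kappa y_0^+=y_0+\kappa y_0^-$ and $y_0^-\le|\rho|$.

Let $F=\mathcal V[g]$. Then $F\ge\mathcal V[y_0]=\mathcal V[\rho]+B\ge0$. Since $g+LF\le0$,

$$U_t\le L(z_t-F).\tag{10}$$

*Step 3: an upper bound on the iterates.* We claim that $z_t\le F+c_t$, where $c_t=4\tau\Delta\sum_{s=1}^tp(s)$. This holds for $t=0$. Suppose that it holds for $t-1$. Then (10) gives $U_{t-1}\le c_{t-1}+F-z_{t-1}$. The right side is nonnegative and does not depend on the action. Therefore

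$$z_{t-1}+u_t\le F+c_{t-1}.$$

By (4), passing from $\phi_{t-1}$ to $\phi_t$ has three effects. Some nonnegative terms are removed. At most $d$ terms each increase by $8\tau u_t$. One new term, of size at most $4\tau p(t)\Delta$, is added. Hence $z_t\le z_{t-1}+u_t+4\tau p(t)\Delta$, which proves the claim.

*Step 4: conclusion.* We have $c_T\le4\tau\Delta Td=2\kappa B$ and $x_T\le4B$. So $x_T\le z_T+\kappa x_T\le F+6\kappa B$. By convexity and the two hypotheses,

$$\mathcal V[\rho+\kappa|\rho|]\le(1-4\kappa)\mathcal V[\rho]+4\kappa B\le\mathcal V[\rho]+8\kappa B .$$

Also $F=\mathcal V[\rho+\kappa|\rho|]+B+2\kappa\beta_1\Delta$. It follows that

$$f=x_T-B\le\mathcal V[\rho]+15\kappa B\le\mathcal V[\rho]+B/32 .$$

As $\mathcal V[\rho]\le B$, we get $x_T<3B<T\Delta$. Now (9) gives $\rho+Lf\le\Delta\le B/(32\beta_1)$. Applying any $J$ to this inequality yields $J(\rho)\le f(i)+B/32$. Thus $\mathcal V[\rho]\le f+B/32$. ∎

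**Lemma 4.** *Let $\rho=r^\circ+LV+e$, where $J(|e|)\le\zeta+D(J)/4$ for all $J$. Then*

$$\|V+\mathcal V[\rho]-V^\circ\|\le\zeta.$$

*If also $\|f-\mathcal V[\rho]\|\le\zeta'$ and $\rho+Lf\le\zeta'/\beta_1$, then $V+f$ is $3(\zeta+\zeta')$-accurate.*

*Proof.* By (7), $J(\rho)=V^\circ(i)-V(i)-D(J)+J(e)$. This is at most $V^\circ(i)-V(i)+\zeta$ for every $J$. It is at least $V^\circ(i)-V(i)-\zeta$ when $D(J)=0$. The first claim follows, and hence $\|V+f-V^\circ\|\le\zeta+\zeta'$.

Let $y=r^\circ+L(V+f)=\rho+Lf-e$. Then $J(y^+)\le\zeta+\zeta'+D(J)/4$. By (7), $-J(y)\le\zeta+\zeta'+D(J)$. Therefore

$$J(|y|)=2J(y^+)-J(y)\le3(\zeta+\zeta')+\tfrac32D(J).\qquad∎$$

**Lemma 5.** *Let $f$ be the difference of two $\epsilon$-accurate functions, and let $\vartheta_n\le1/4$. Then, for all $J$,*

$$J(\Lambda_n(f))\le5\vartheta_n\big(\epsilon+D(J)\big),\qquad\|\Lambda_n(f)\|\le5\vartheta_n\epsilon .$$

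*Proof.* We have $\|f\|\le2\epsilon$ and $J(|Lf|)\le2\epsilon+4D(J)$. By Lemma 1,

$$J(\sigma_f^2)\le8\epsilon(\epsilon+2D(J))\le8(\epsilon+D(J))^2.$$

The Cauchy–Schwarz inequality gives $J(\Lambda_n(f))\le4\vartheta_n(\epsilon+D(J))+4\epsilon\vartheta_n^2$, which proves the first bound. The second follows from $\sigma_f\le\|f\|\le2\epsilon$ and $\beta_1\ge1$. ∎

Put $M=N2^{-q}$ and $\omega=\sqrt{\beta_1\ell/M}$. Then $M_0\le M<2M_0$. Since $K\le2\log_2(2N)$, the definition of $M_0$ gives

$$K\omega\le2^{-11}.\tag{11}$$

**Lemma 6.** *For $1\le k\le K$,*

$$m_k\ge\frac M{16}\ge2m,\qquad\frac{n_k}{\sqrt{m_k}}\le4\cdot2^{k/2}\sqrt M,\qquad n_k\ge\frac{2^{k/2}M}2,\qquad\frac1{n_k}-\frac1N\le\frac{2^{-k}}M .$$

*Proof.* For $0\le k\le K$, let $\nu_k=N/(1+2^{q-k})$. Then

$$\frac1{\nu_k}=\frac1N+\frac{2^{-k}}M,\qquad2^{-k/2}\nu_k=\frac M{2^{k/2-q}+2^{-k/2}}\ge\frac M2 .$$

For $k\ge1$, we have $\nu_k\le n_k\le2\nu_k$, so the last two claims follow. Since $\nu_{k-1}\ge\nu_k/2$,

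$$\nu_k-\nu_{k-1}=\frac{\nu_k\nu_{k-1}2^{-k}}M\ge\frac{\nu_k^22^{-k}}{2M}\ge\frac M8 .$$

Finally, $m_k\ge\nu_k-\nu_{k-1}-1\ge(\nu_k-\nu_{k-1})/2$. Thus $m_k\ge M/16$ and $m_k\ge n_k^22^{-k}/(16M)$. ∎

Every set $I$ in Lemma 2(b) therefore has at least $M/32$ elements, so that $\vartheta_{|I|}\le6\omega\le1/4$.

**Lemma 7.** *Let $E_k=Q_k-GV_k-\xi_{n_k}$. For $0\le k\le K$, the function $V_k$ is $\epsilon_k$-accurate and $\|E_k\|\le\epsilon_k/9$.*

*Proof.* *Step 1: first-order noise.* Lemmas 1 and 2(b) give

$$\chi\le2V_{\max}\vartheta_N=\omega\epsilon_q .\tag{12}$$

For $n=n_k$ with $1\le k<K$, we have

$$\xi_N-\xi_n=\frac{N-n}N\Big((L_{(n,N]}-L)V^*-(L_{[1,n]}-L)V^*\Big).$$

Both $\sqrt{N-n}/N$ and $(N-n)/(N\sqrt n)$ are at most $\sqrt{1/n-1/N}$. Lemmas 1, 2(b) and 6 then give

$$J(|\xi_N-\xi_{n_k}|)\le4V_{\max}\sqrt{\beta_1\ell\,2^{-k}/M}=2\omega\epsilon_k .\tag{13}$$

This bound also holds for $k=0$, by (12), and trivially for $k=K$.

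Since $r+LV^*\le0$, (5) and (6) give

$$J(|r^\circ+LV^*|)\le\chi+V^*(i)-J(r)\le3\chi+D(J).$$

Hence $V^*$ is $3\chi$-accurate, and so $\epsilon_q$-accurate. Also, $\|V^\circ\|$ and $J(|r^\circ|)$ are at most $V_{\max}+\chi\le\epsilon_0$. Hence $V_0=0$ is $\epsilon_0$-accurate.

*Step 2: second-order noise.* Assume that $V_j$ is $\epsilon_j$-accurate for all $j\le k$. We have $E_0=0$. Substituting $Q_{j-1}=GV_{j-1}+\xi_{n_{j-1}}+E_{j-1}$ in (3) and summing over $j$ gives

$$n_kE_k=\sum_{j=1}^k\Big(m_j(L_{I_j}-L)(V_{j-1}-V^*)+n_j(L_{I_j'}-L)(V_j-V_{j-1})\Big).\tag{14}$$

Apply Lemmas 2(b) and 5 to each summand. The accuracy level is $\max(\epsilon_{j-1},\epsilon_q)$ for the first term and $\epsilon_{j-1}$ for the second. We have $\sqrt{m_j}\le n_j/\sqrt{m_j}$, $m_j\le2^qM$ and $|I_j'|\ge m_j/2$. Together with Lemma 6, these give

$$m_j\vartheta_{m_j}\max(\epsilon_{j-1},\epsilon_q)\le12\,\omega MV_{\max},\qquad n_j\vartheta_{|I_j'|}\epsilon_{j-1}\le16\,\omega MV_{\max}.$$

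Moreover, $m_j\vartheta_{m_j}+n_j\vartheta_{|I_j'|}\le12\omega n_k$, and $MV_{\max}/n_k\le\epsilon_k$ for $k\ge1$. Therefore

$$J(|E_k|)\le140K\omega\epsilon_k+60K\omega D(J),\qquad\|E_k\|\le140K\omega\epsilon_k\le\epsilon_k/9 .\tag{15}$$

*Step 3: the next correction.* Let $k<K$. The input to the next call of Correct is

$$\rho=Q_k-V_k=r^\circ+LV_k+e,\qquad e=\xi_{n_k}-\xi_N+E_k .$$

By (11), (13) and (15), $J(|e|)\le\epsilon_k/9+D(J)/4$. Lemma 4 gives $\mathcal V[\rho]\ge-2\epsilon_k$. By (7) and the accuracy of $V_k$,

$$J\Big(\rho+\frac{|\rho|}4\Big)\le\epsilon_k-D(J)+\frac{\epsilon_k+2D(J)}4+\frac54\Big(\frac{\epsilon_k}9+\frac{D(J)}4\Big)\le2\epsilon_k .$$

So Lemma 3 applies with $B=2\epsilon_k$. We may then use Lemma 4 with $\zeta=\epsilon_k/9$ and $\zeta'=\epsilon_k/16$. Since $3(1/9+1/16)<1/\sqrt2$, the function $V_{k+1}$ is $\epsilon_{k+1}$-accurate. This completes the induction. ∎

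**Proof of Theorem 1.** First let $N\ge2M_0$. We have $Q_K=GV_K+\xi_N+E_K$ and $Q_N^\circ=GV^\circ+\xi_N$. Lemma 7 gives

$$\|\widetilde Q_N-Q_N^\circ\|\le\frac{10}9\epsilon_K\le\frac{3V_{\max}M}N\le6\mathcal R_N .$$

It remains to compare the two benchmarks. Let $e=(L_{[1,N]}-L)(\widehat V-V^*)$. By (2),

$$\widehat Q_N=G\widehat V+\xi_N+e,\qquad\text{and hence}\qquad\widehat V=\mathcal V[r^\circ+e].$$

Define $\zeta=\max_J\big(J(|e|)-D(J)/4\big)\ge0$. Apply Lemma 4 with $V=0$, $f=\widehat V$ and $\zeta'=0$. It shows that $\|\widehat V-V^\circ\|\le\zeta$ and that $\widehat V$ is $3\zeta$-accurate. Recall that $V^*$ is $3\chi$-accurate. With $\vartheta=\vartheta_N\le\omega$, Lemmas 2(c) and 5 give

$$J(|e|)\le5\vartheta\big(3\zeta+3\chi+D(J)\big)+\frac{3\beta_1V_{\max}}N,\qquad\|e\|\le15\vartheta(\zeta+\chi)+\frac{3V_{\max}}N .$$

By (11), $15\vartheta\le1/2$. The first inequality thus implies

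$$\zeta\le\zeta/2+15\vartheta\chi+3\beta_1V_{\max}/N.$$

Using (12) and $\ell\ge1$, we get $\zeta\le66\beta_1\ell V_{\max}/N$. The second inequality gives the same bound for $\|e\|$. Hence

$$\|\widehat Q_N-Q_N^\circ\|\le\zeta+\|e\|\le132\beta_1\ell V_{\max}/N\le\mathcal R_N,$$

which proves the second claim.

Now let $N<2M_0$, so that $\widetilde Q_N=r$ and $V_{\max}\le2\mathcal R_N$. Then $\|r-\widehat Q_N\|\le V_{\max}\le2\mathcal R_N$. By Bernstein's inequality and Lemma 1, with probability at least $1-\delta/2$,

$$\chi\le V_{\max}(\sqrt2\vartheta_N+2\vartheta_N^2)\le V_{\max}(1+3\vartheta_N^2).$$

By (6), $\|r-Q_N^\circ\|\le V_{\max}+\chi\le V_{\max}(2+3\beta_1\ell/N)\le6\mathcal R_N$. ∎

**Proof of Corollary 1.** Let $\ell_0=\log(4|S||A|/\delta)$. Apply Bernstein's inequality and Lemma 1 with $\ell_0$ in place of $\ell$. With probability at least $1-\delta/2$,

$$\chi\le V_{\max}\sqrt{2\beta_1\ell_0/N}+2V_{\max}\beta_1\ell_0/N .$$

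The last term is at most $\mathcal R_N$. Combine this with (6) and Theorem 1. ∎

**Proof of Corollary 2.** Since $\sqrt N\mathcal R_N\to0$, Theorem 1 allows us to replace $\widetilde Q_N$ by $Q_N^\circ$. For deterministic stationary policies $\pi$, put $Q^\pi=(I-\gamma_1\mu^\pi)^{-1}r$. Then

$$\sqrt N(Q_N^\circ-Q^*)=\max_\pi\Big((I-\gamma_1\mu^\pi)^{-1}\sqrt N\xi_N-\sqrt N(Q^*-Q^\pi)\Big).$$

The central limit theorem gives $\sqrt N\xi_N\Rightarrow Z$. There are finitely many policies. So, with probability tending to one, the maximum at $(i,a)$ is attained by a policy with $Q^\pi(i,a)=Q^*(i,a)$. Such a policy takes optimal actions at all states reached with positive discounted weight after the first step. It can be made optimal elsewhere without changing row $(i,a)$ of $(I-\gamma_1\mu^\pi)^{-1}$. The continuous mapping theorem finishes the proof. ∎

## V. An Example

The following example shows that the remainder in the first bound of Theorem 1 has the right order, even for estimators with unlimited memory.

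**Proposition 1.** *Let $w\ge1$, $\gamma_1\ge3/4$ and $N\ge\beta_1$. For every estimator $\bar Q$, there is an MDP with two states, one action and $w\le w^*$ on which*

$$\mathbb P\Big(\|\bar Q-Q_N^\circ\|\ge\frac{\beta^2R_{\max}}{4608\,wN}\Big)\ge\frac16 .$$

*Proof.* Rescale the rewards so that $wR_{\max}=1$. State 2 is absorbing and has zero reward. State 1 has $r=1$ and $P(2|1)=\gamma_1x/(\gamma w)$, where $x\in(0,1)$. Then $w\le w^*$ and $\mu(2|1)=x$. The value of state 1 is $v=1/(1-\gamma_1+\gamma_1x)$.

Let $\hat x$ be the observed frequency of exits from state 1, and let $\hat v=1/(1-\gamma_1+\gamma_1\hat x)\le\beta_1$. Since $\xi_N(1)=\gamma_1(x-\hat x)v$,

$$Q_N^\circ(1)=v\big(1+\gamma_1(x-\hat x)v\big)=\hat v-\frac{(v-\hat v)^2}{\hat v}.$$

Put $\eta=\sqrt{\beta_1^3/N}/48$, and consider the three MDPs with $v\in\{\beta_1/2-\eta,\ \beta_1/2,\ \beta_1/2+\eta\}$. For any sample, the three values of $(v-\hat v)^2$ have second difference $2\eta^2$. So two of the three oracle values differ by at least $\eta^2/\beta_1$. Any estimate is therefore at distance at least

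$$\frac{\eta^2}{2\beta_1}=\frac{\beta_1^2}{4608N}$$

from one of them. Under the middle MDP, one of these three events has probability at least $1/3$.

The middle MDP has $x_1=1/(\gamma_1\beta_1)\le1/3$. The other two have $|x-x_1|\le8x_1\eta/\beta_1\le x_1/6$. The Kullback–Leibler divergence of either sample law from the middle one is at most

$$\frac{N(x-x_1)^2}{x_1(1-x_1)}\le\frac{128N\eta^2}{\beta_1^3}=\frac1{18}.$$

By Pinsker's inequality, the total variation distance is at most $1/6$. The event in question thus has probability at least $1/6$ under its own MDP. Multiplying by $wR_{\max}$ restores the scale. ∎

## VI. Conclusion and Future Work

A batched form of Generalized Speedy Q-learning reproduces the model-based estimate, in one pass and with logarithmically many Q-tables, up to an error $\tilde O(\beta^2R_{\max}/(wN))$. Its leading error is that of the oracle on every instance, and the remainder relative to the oracle is optimal up to logarithms.

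The algorithm needs $N$ and $\delta$ in advance, and its constants are too large for practical use. It would be useful to find an anytime version with moderate constants. Other questions are whether the remainder can adapt to easy instances, and whether the result extends to samples from a single trajectory.
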